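# CONVERGENCE RATES IN THE WED PRINCIPLE FOR SCALAR DOUBLY NONLINEAR DIFFUSION WITH HÖLDER NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming a compact embedding, Akagi and Stefanelli proved that minimizers of *weighted energy-dissipation* (WED) functionals converge along a subsequence, as $\varepsilon\to0$, to a solution of a doubly nonlinear parabolic equation. We study scalar equations $\partial_t\alpha(u)+\partial\varphi(u)\ni f$ on a finite measure space, where $\alpha$ is continuous and nondecreasing, $\varphi$ is convex and compatible with truncations, and both have power growth. We prove, without any compactness assumption, that the whole family of minimizers converges strongly. If $\alpha$ is locally Hölder continuous with polynomially growing constants, the initial datum has finite energy, and $f$ is Lipschitz in time, we obtain an algebraic rate in $L^\infty(0,T;L^1)$. For Hölder exponent one the rate is $(\varepsilon|\log\varepsilon|)^{1/2}$, which is optimal up to the logarithm. Under compactness, we also extend the abstract subsequential result to nondifferentiable dissipations and to noncoercive graphs such as that of the Hele-Shaw problem.

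**Key words.** doubly nonlinear equations, convex minimization, causal limit, error estimates

**AMS subject classifications.** 35K92, 47J35, 58E30

## 1. Introduction.

We are interested in how accurately convex minimization over entire trajectories approximates the doubly nonlinear equation

$$\partial_t\alpha(u)-\operatorname{div}\beta(\nabla u)\ni f\quad\text{in }\Omega\times(0,T).\tag{1.1}$$

Here $\Omega\subset\mathbb R^N$ is bounded and open, $u=0$ on $\partial\Omega$, and $\alpha(u)(0)=v_0$. The nonlinearities $\alpha=\partial j$ and $\beta=\partial\widehat\beta$ have convex potentials of growth $p>1$ and $m>1$, respectively. Equation (1.1) includes the porous medium, fast diffusion and $m$-Laplace equations. For its classical theory see [5, 9, 17].

Put $\varphi(u)=\int_\Omega\widehat\beta(\nabla u)$. Akagi and Stefanelli [4] associated with (1.1) the WED functionals

$$W_\varepsilon(v)=\int_0^T\frac{\mathrm e^{-t/\varepsilon}}{\varepsilon}\Big(\varepsilon\varphi^*(f-v')+\int_\Omega j^*(v)\Big)\mathrm dt,\qquad v(0)=v_0,\tag{1.2}$$

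in the unknown $v=\alpha(u)$. Their main result [4, Theorem 2.4] is the *causal limit*: along some sequence $\varepsilon_n\to0$, minimizers $v_\varepsilon$ converge to a solution, strongly in $C([0,T];W^{-1,m'}(\Omega))$ and weakly in $L^{p'}(\Omega\times(0,T))$. It requires the compact embedding $W^{1,m}_0(\Omega)\subset L^p(\Omega)$, the differentiability of $\varphi^*$, and the coercivity of $j$. The proof is by compactness and gives no error bound.

Our purpose is to make the causal limit quantitative. For (1.1) we obtain the following.

- If $\alpha$ is continuous, the whole family $v_\varepsilon$ converges strongly in $L^{p'}(\Omega\times(0,T))$, for all $p,m\in(1,\infty)$ and possibly multivalued $\beta$ (Theorem 2.2). No compact embedding is used.
- Suppose also that $\alpha$ is locally Hölder continuous with polynomially growing constants, that $v_0=\alpha(u_0)$ with $u_0\in W_0^{1,m}\cap L^p$, and that $f$ is Lipschitz in time. Then $\sup_t\|v_\varepsilon(t)-v(t)\|_{L^1}$ decays at an explicit algebraic rate (Theorem 2.3). For Hölder exponent one, for example $\alpha(u)=|u|^{p-2}u$ with $p\ge2$, the rate is $(\varepsilon|\log\varepsilon|)^{1/2}$ for every $m$. The power $1/2$ cannot be raised in this class (Proposition 7.2).
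- If compactness is retained, the abstract theorem of [4] holds without the differentiability of $\varphi^*$ and the coercivity of $j$, and for rougher $f$ (Theorem 2.4). This covers the Hele-Shaw problem, which is explicitly excluded in [4].

We prove no rate for multivalued $\alpha$, and we make no optimality claim for Hölder exponents below one.

The WED method goes back to Ilmanen [11] and to Mielke and Ortiz [15]; see [21] for a survey. Mielke and Stefanelli [16] proved sharp rates for gradient flows in Hilbert spaces, a setting which for (1.2) corresponds to linear $\beta$. The doubly nonlinear theory of [3, 4] was extended to the half line in [2], to nonconvex energies and nonpotential perturbations in [1], and to varying functionals in [14]. The quantitative estimates of [14] assume quadratic dissipation. Metric gradient flows are treated in [20]. We know of no earlier error estimate for (1.2) when both $\alpha$ and $\beta$ are nonlinear.

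Our starting point is the Euler–Lagrange equation in the form

$$v'+\partial\varphi(\xi)\ni f,\qquad v=\alpha(\xi-\varepsilon\xi'),\qquad \xi(T)=0 .$$

Since $(v-\alpha(\xi))\xi'\le0$, minimizers satisfy $L^1$ entropy inequalities up to the defect $v-\alpha(\xi)$. A maximum principle for the energy of $\xi$ then shows that the Fenchel gap between $v$ and $\xi$ has time integral $O(\varepsilon^2)$ outside a terminal layer. These two observations are the new ingredients. We combine them with known tools: the truncation condition of Bénilan and Crandall [6], Otto's time-only version [17] of Kruzhkov's doubling of variables [12], and Kuznetsov's method for error estimates [13]. In the proof of Theorem 2.4 we use exponential time mollifications as competitors, following Bögelein, Duzaar, and Marcellini [7].

Section 2 contains the assumptions and results. The Euler–Lagrange equation is studied in section 3. Theorems 2.2, 2.3, and 2.4 are proved in sections 4, 5, and 6, and applications follow in section 7.

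Two recent works use different functionals. Paiano and Velichkov [18] construct an elliptic regularization of the two-phase Stefan problem. Pinzi, Riva, and Savaré [19] prove existence for doubly nonlinear flows by directly minimizing De Giorgi's energy-dissipation functional.

## 2. Assumptions and main results.

### 2.1. Convex analysis preliminaries.

For a reflexive Banach space $X$ and $m\in(1,\infty)$, let $\Phi_m(X)$ be the class of convex $\varphi:X\to[0,\infty)$ such that

$$c|z|_X^m-C\le\varphi(z)\le C(|z|_X^m+1)$$

for some $c,C>0$. This is the class used in [4]. Both $\varphi$ and its conjugate $\varphi^*$ are continuous, and $\varphi^*$ obeys the same bounds with exponent $m'=m/(m-1)$. The relations $h\in\partial\varphi(z)$, $z\in\partial\varphi^*(h)$, and $\langle h,z\rangle=\varphi(z)+\varphi^*(h)$ are equivalent, and they imply

$$\langle h,z\rangle\ge c\big(|z|_X^m+|h|_{X^*}^{m'}\big)-C.\tag{2.1}$$

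We use two standard facts [10]. The subdifferential of a sum of two proper convex functionals is the sum of the subdifferentials if one of them is finite and continuous. Subdifferentials of convex integral functionals with power growth are computed pointwise.

Below, $c$ and $C$ denote positive constants that may depend on the data and on $T$, but not on $\varepsilon\in(0,1)$.

### 2.2. Variational formulations.

Let $\Omega$ be a finite measure space and $Q=\Omega\times(0,T)$. Write $L^r=L^r(\Omega)$, with norm $\|\cdot\|_r$. For $\delta\in(0,\infty]$ set $P_\delta(r)=\max\{-\delta,\min\{r,\delta\}\}$. Fix $m,p\in(1,\infty)$, with no relation between them. We assume the following.

**(A0)** $X$ is a reflexive Banach space, continuously and densely embedded in $L^1$.

**(A1)** $\varphi\in\Phi_m(X)$. For all $z_1,z_2\in X$ and $\delta>0$, the function $\zeta=P_\delta(z_1-z_2)$ belongs to $X$ and
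$$\varphi(z_1-\zeta)+\varphi(z_2+\zeta)\le\varphi(z_1)+\varphi(z_2).$$

**(A2)** $\alpha:\mathbb R\to\mathbb R$ is continuous and nondecreasing, $\alpha(0)=0$, and $j(r):=\int_0^r\alpha$ belongs to $\Phi_p(\mathbb R)$.

**(A3)** $v_0\in L^{p'}$ and $f\in L^{m'}(0,T;X^*)\cap L^1(Q)$.

From (A1) and the definition of the subdifferential,

$$\langle h_1-h_2,P_\delta(z_1-z_2)\rangle\ge0\quad\text{whenever }h_i\in\partial\varphi(z_i).\tag{2.2}$$

Taking $z_2=0$ in (A1) gives $|P_\delta(z)|_X\le C(1+|z|_X)$. By reflexivity, $P_\delta$ is strong-to-weak continuous on $X$, so it preserves strong measurability. Likewise $P_\delta(z)\rightharpoonup z$ in $X$ as $\delta\to\infty$. Truncation therefore shows that $X\cap L^\infty$ is dense in $X$ and in $L^p$.

We identify an element of $X^*$ with a function in $L^1$ when they act in the same way on $X\cap L^\infty$. This gives a meaning to (A3). If the function lies in $L^{p'}$, the two actions agree on $Z:=X\cap L^p$.

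By (A2), $\alpha$ is onto and $c|r|^p-C\le|\alpha(r)|^{p'}\le C(1+|r|^p)$. Moreover, $j^*$ is nonnegative and strictly convex. Put $\psi^*(v)=\int_\Omega j^*(v)$.

Let $\mathcal K$ be the set of $v\in L^{p'}(Q)$ such that
$$v(t)-v_0=\int_0^tv'(s)\,\mathrm ds\quad\text{for a.e. }t,\qquad\text{with some }v'\in L^{m'}(0,T;X^*).$$
We minimize (1.2) over $\mathcal K$. When $X\subset L^p$, this is exactly the minimum problem of [4]. An element of $\mathcal K\cap L^\infty(0,T;L^{p'})$ is always identified with its weakly continuous representative, which satisfies $v(0)=v_0$.

**DEFINITION 2.1** (strong solution). *A function $v\in\mathcal K$ is a strong solution if there is $\xi\in L^m(0,T;X)\cap L^p(Q)$ such that, almost everywhere,*
$$v'+\partial\varphi(\xi)\ni f,\qquad v=\alpha(\xi).\tag{2.3}$$

### 2.3. Main results.

**THEOREM 2.2** (causal limit without compactness). *Assume* (A0)–(A3). *Then $W_\varepsilon$ has a unique minimizer $v_\varepsilon$ in $\mathcal K$, problem* (2.3) *has a unique strong solution $v$, and, as $\varepsilon\to0$,*
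$$v_\varepsilon\to v\ \text{ strongly in }L^{p'}(Q),\qquad v_\varepsilon'\rightharpoonup v'\ \text{ weakly in }L^{m'}(0,T;X^*).$$

Well-posedness of the limit problem is classical in the standard examples [5, 8, 17]. The point of the theorem is the convergence. For the rates we add two assumptions.

**(A4)** For some $\theta\in(0,1]$ and all $r,s\in\mathbb R$,
$$|\alpha(r)-\alpha(s)|\le C(1+|r|+|s|)^p|r-s|^\theta.$$
We set $q:=1+1/\theta\ge2$.

**(A5)** $v_0=\alpha(u_0)$ for some $u_0\in Z$, and $f$ is Lipschitz continuous from $[0,T]$ into $X^*$ and into $L^1$.

**THEOREM 2.3** (rate of the causal limit). *Assume* (A0)–(A5). *For all small $\varepsilon>0$ and all $t\in[0,T]$,*

$$\|v_\varepsilon(t)-v(t)\|_1\le
\begin{cases}
C(\varepsilon|\log\varepsilon|)^{1/2}&\text{if }\theta=1,\\[2pt]
C\varepsilon^{4/(q(q+2))}&\text{if }\theta<1,\\[2pt]
C(\varepsilon|\log\varepsilon|)^{1/q}&\text{if }\theta\le 1\text{ and }\partial\varphi(u_0)\cap L^1\neq\emptyset .
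\end{cases}$$

*In the last case the bound improves to $C\varepsilon^{1/q}$ for $t\le T_\varepsilon:=T-\varepsilon|\log\varepsilon|$.*

The third result does not use (A0)–(A5). It contains [4, Theorem 2.4], as explained in Remark 6.1.

**THEOREM 2.4** (abstract causal limit). *Let $X$ be a reflexive Banach space and $\varphi\in\Phi_m(X)$. Let $\Psi:X\to(-\infty,\infty]$ be convex and lower semicontinuous with $\Psi(0)<\infty$. Assume that bounded subsets of the sublevels of $\Psi^*$ are relatively compact in $X^*$. Let $\Psi^*(v_0)<\infty$, $f\in L^{m'}(0,T;X^*)$, and $g\in L^m(0,T;X)$. Then*
$$\int_0^T\frac{\mathrm e^{-t/\varepsilon}}{\varepsilon}\big(\varepsilon\varphi^*(f-v')+\Psi^*(v)-\langle v,g\rangle\big)\mathrm dt\tag{2.4}$$
*has minimizers $v_\varepsilon$ among all $v\in W^{1,m'}(0,T;X^*)$ with $v(0)=v_0$, and $\int_0^T\Psi^*(v_\varepsilon)\le C$. Every sequence of minimizers with $\varepsilon\to0$ has a subsequence converging strongly in $C([0,T];X^*)$ and weakly in $W^{1,m'}(0,T;X^*)$ to a solution of*
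$$-\partial\varphi^*(f-v')+\partial\Psi^*(v)\ni g\quad\text{a.e. in }(0,T),\qquad v(0)=v_0.$$

## 3. Euler–Lagrange equation.

Assumptions (A0)–(A3) are in force in sections 3–5. The following notion lets us treat minimizers and solutions together.

**DEFINITION 3.1.** *Let $\varepsilon\ge0$. An $\varepsilon$-pair is a couple $(v,\xi)$, with $v\in\mathcal K$ and $\xi\in L^m(0,T;X)\cap L^p(Q)$, such that almost everywhere*
$$f-v'\in\partial\varphi(\xi),\qquad v=\alpha(u),\qquad u:=\xi-\varepsilon\xi'.$$
*For $\varepsilon>0$ we require $\xi\in W^{1,p}(0,T;L^p)$ and $\xi(T)=0$. For $\varepsilon=0$ we read $u=\xi$.*

Thus $0$-pairs correspond to strong solutions.

**LEMMA 3.2.** *$W_\varepsilon$ has a unique minimizer $v_\varepsilon$, and it is part of an $\varepsilon$-pair $(v_\varepsilon,\xi_\varepsilon)$.*

*Proof.* The map $v\mapsto(v',v)$ identifies $\mathcal K$ with a closed affine subspace of $L^{m'}(0,T;X^*)\times L^{p'}(Q)$. Formula (1.2) defines a convex, continuous, coercive functional on this product. Hence a minimizer $v$ exists, and it is unique by strict convexity of $j^*$.

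By the sum rule, there are $\xi\in L^m(0,T;X)$ and $u\in L^p(Q)$ with $\xi\in\partial\varphi^*(f-v')$, $u\in\partial j^*(v)$, and
$$\int_0^T\mathrm e^{-t/\varepsilon}\Big(\int_\Omega u\zeta-\varepsilon\langle\zeta',\xi\rangle\Big)\mathrm dt=0\quad\text{for all }\zeta\in\mathcal K-v_0.$$
Choose $\zeta(t)=h\int_0^t\chi$, with $h\in L^\infty$ and $\chi\in L^\infty(0,T)$. Fubini's theorem gives
$$\xi(t)=\frac1\varepsilon\int_t^T\mathrm e^{(t-s)/\varepsilon}u(s)\,\mathrm ds.\tag{3.1}$$
This yields the remaining properties of an $\varepsilon$-pair. ∎

### 3.1. Entropy inequalities.

We shall use the integration by parts formula
$$\int_0^T\langle v',\Theta\rangle=-\int_Q(v-v_0)\Theta'.\tag{3.2}$$
It holds for $v\in\mathcal K$ and $\Theta\in L^m(0,T;X)\cap W^{1,p}(0,T;L^p)$ with $\Theta(T)=0$. To prove it, extend $\Theta$ by zero beyond $T$ and set $\Theta_h(t)=h^{-1}\int_t^{t+h}\Theta$. Then $\Theta_h\in W^{1,m}(0,T;X)$, $\Theta_h(T)=0$, and $\Theta'_h(t)\in Z$ for a.e. $t$, so (3.2) holds for $\Theta_h$. As $h\to0$, we have $\Theta_h\to\Theta$ in $L^m(0,T;X)$ and $\Theta_h'\to\Theta'$ in $L^p(Q)$.

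Define the Fenchel gap
$$b(v,k)=j^*(v)+j(k)-vk\ge0,\qquad \mathcal B(v,k)=\int_\Omega b(v,k).$$
Note that $b(\alpha(u),k)=\int_u^k(\alpha(r)-\alpha(u))\,\mathrm dr$. With an $\varepsilon$-pair we associate
$$w=\alpha(\xi),\qquad Y=\|v-w\|_1,\qquad B=\mathcal B(v,\xi),\qquad D=\int_\Omega(v-w)(u-\xi).$$
Then $0\le B\le D$, and $Y=B=D=0$ if $\varepsilon=0$. Finally, put
$$H_\delta(v,z;k)=\int_k^{k+P_\delta(z-k)}(v-\alpha(r))\,\mathrm dr=b(v,k)-b\big(v,k+P_\delta(z-k)\big).$$
In particular, $H_\delta(v,z;k)\le b(v,k)$.

**LEMMA 3.3.** *Let $(v,\xi)$ be an $\varepsilon$-pair with $\varepsilon\ge0$. Let $k\in Z$ and $\delta\in(0,\infty]$, and set $\mathcal H=\int_\Omega H_\delta(v,\xi;k)$. For every Lipschitz $\chi\ge0$ with $\chi(T)=0$,*
$$-\int_0^T\chi'\mathcal H\le\chi(0)\mathcal B(v_0,k)+\int_0^T\chi\langle v',P_\delta(\xi-k)\rangle.\tag{3.3}$$

*Proof.* Write $P=P_\delta(\xi-k)$, so that $H_\delta(v,\xi;k)=vP-j(k+P)+j(k)$.

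Let $\varepsilon>0$. Then $P'=\xi'\mathbf 1_{\{|\xi-k|<\delta\}}$ and $(j(k+P))'=wP'$. Apply (3.2) to $\Theta=\chi P$ and use $\varepsilon\xi'=\xi-u$. This gives
$$\begin{aligned}
-\int_0^T\chi'\mathcal H&+\frac1\varepsilon\int_Q\chi\,(v-w)(u-\xi)\mathbf 1_{\{|\xi-k|<\delta\}}\\
&=\chi(0)\int_\Omega H_\delta(v_0,\xi(0);k)+\int_0^T\chi\langle v',P\rangle .
\end{aligned}\tag{3.4}$$
The second term on the left is nonnegative, and (3.3) follows.

For $\varepsilon=0$ we use the convexity argument of [5, 17]. If $v=\alpha(\xi)$, the function $z\mapsto H_\delta(v,z;k)$ is maximal at $z=\xi$. For $t<0$ set $v(t)=v_0$ and $\mathcal H(t)=\mathcal B(v_0,k)$. For $h>0$ and a.e. $t\in(0,T)$ we then have
$$\mathcal H(t-h)\ge\int_\Omega H_\delta(v(t-h),\xi(t);k)=\mathcal H(t)-\langle v(t)-v(t-h),P(t)\rangle.$$
Multiply by $\chi(t)/h$, integrate, and let $h\to0$. ∎

Now take $\delta=\infty$, so that $\mathcal H=\mathcal B(v,k)-B$. The inclusion $f-v'\in\partial\varphi(\xi)$ gives
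$$\langle v',\xi-k\rangle\le\langle f,\xi-k\rangle+\varphi(k)-\varphi(\xi)\le\varphi^*(f)+\varphi(k)-\langle f,k\rangle.$$
Hence, for a.e. $t$,
$$\mathcal B(v(t),k)\le B(t)+\mathcal B(v_0,k)+\int_0^t\big(\varphi^*(f)+\varphi(k)-\langle f,k\rangle\big).\tag{3.5}$$

### 3.2. A priori estimates.

Let $\varepsilon>0$. When $k=0$, identity (3.4) holds for every Lipschitz $\chi$, because $\xi(T)=0$. With $\delta=\infty$, it shows that $M:=\psi^*(v)-B$ has an absolutely continuous representative satisfying
$$M'=\langle v',\xi\rangle-D/\varepsilon,\qquad M(0)\le\psi^*(v_0),\qquad M(T)=0.\tag{3.6}$$
Therefore
$$\int_0^T\langle f-v',\xi\rangle+\frac1\varepsilon\int_0^TD\le\psi^*(v_0)+\int_0^T\langle f,\xi\rangle.$$
By (2.1) and Young's inequality,
$$\|\xi\|_{L^m(0,T;X)}+\|v'\|_{L^{m'}(0,T;X^*)}+\sup|M|\le C,\qquad \int_0^TB\le\int_0^TD\le C\varepsilon.\tag{3.7}$$
Using in turn $\psi^*(v)=M+B$, $v=\alpha(u)$, (3.1), and $w=\alpha(\xi)$, we also obtain
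$$\|v\|_{L^{p'}(Q)}+\|u\|_{L^p(Q)}+\|\xi\|_{L^p(Q)}+\|w\|_{L^{p'}(Q)}\le C.\tag{3.8}$$

## 4. Causal limit.

This section proves Theorem 2.2.

### 4.1. Doubling the time variable.

**LEMMA 4.1.** *For $i=1,2$, let $(v_i,\xi_i)$ be an $\varepsilon_i$-pair on $(0,T_i)$, with $\varepsilon_i\ge0$ and forcing $f_i$ as in* (A3). *Put $d(t,s)=\|w_1(t)-w_2(s)\|_1$. There are functions $R_1,R_2$ with $|R_1(t,s)|\le Y_1(t)$ and $|R_2(t,s)|\le Y_2(s)$ such that*
$$\partial_t(d+R_1)+\partial_s(d+R_2)\le\|f_1(t)-f_2(s)\|_1\tag{4.1}$$
*in the sense of distributions on $(0,T_1)\times(0,T_2)$.*

*Proof.* Let $\zeta(t,s)\ge0$ be a test function and $\delta\le1$. Apply (3.3) to the first pair with $k=\xi_2(s)$ and $\chi=\zeta(\cdot,s)$. Apply it to the second pair with $k=\xi_1(t)$ and $\chi=\zeta(t,\cdot)$. Integrate each inequality in the remaining variable and add them. By (2.2), the resulting right-hand side satisfies
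$$\iint\zeta\,\big\langle v_1'(t)-v_2'(s),P_\delta(\xi_1(t)-\xi_2(s))\big\rangle\le\delta\iint\zeta\,\|f_1(t)-f_2(s)\|_1.$$

Divide by $\delta$ and let $\delta\to0$. Since $\alpha$ is continuous,
$$\delta^{-1}H_\delta(v,z;k)\to(v-\alpha(k))\operatorname{sign}(z-k)=|\alpha(z)-\alpha(k)|+(v-\alpha(z))\operatorname{sign}(z-k),$$
where $\operatorname{sign}0=0$. The convergence is dominated by $|v|+C(1+|k|^{p-1})$. We obtain (4.1) with
$$R_1=\int_\Omega(v_1-w_1)(t)\operatorname{sign}(\xi_1(t)-\xi_2(s))$$
and the symmetric expression for $R_2$. ∎

### 4.2. The Cauchy property.

For each $\eta>0$ there is $C_\eta$ such that
$$|v-\alpha(k)|\le\eta(1+|k|^p)+C_\eta\, b(v,k)\quad\text{for all }v,k\in\mathbb R.\tag{4.2}$$
Indeed, Young's inequality gives $|v|+|\alpha(k)|\le C(1+|k|^p+b(v,k))^{1/p'}$. This proves (4.2) where $|k|^p+b(v,k)$ is large. The remaining points lie in a compact set, on which $b$ is continuous and vanishes only where $v=\alpha(k)$.

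From (4.2), (3.7), and (3.8) we infer
$$\int_0^TY_\varepsilon\to0\quad\text{as }\varepsilon\to0.\tag{4.3}$$

Next, for any pair let $I(\tau)=\tau^{-1}\int_0^{2\tau}\|w(t)-v_0\|_1\,\mathrm dt$. Apply (4.2) to $(v_\varepsilon(t),k)$ and to $(v_0,k)$, with $k\in Z$. By (3.5), (3.7), and (4.3),
$$\limsup_{\tau\to0}\,\limsup_{\varepsilon\to0}I_\varepsilon(\tau)\le C\eta(1+\|k\|_p^p)+4C_\eta\mathcal B(v_0,k).$$
Choose $k_0\in L^p$ with $\alpha(k_0)=v_0$. Let $k\to k_0$ in $L^p$, and then $\eta\to0$. We find
$$\lim_{\tau\to0}\,\limsup_{\varepsilon\to0}I_\varepsilon(\tau)=0.\tag{4.4}$$
The same argument gives $I(\tau)\to0$ for every $0$-pair.

Fix $\rho_0\in C_c^\infty(0,1)$ with $\rho_0\ge0$ and $\int\rho_0=1$. For $\tau<T/3$ put $\rho_\tau=\tau^{-1}\rho_0(\cdot/\tau)$. Given two pairs with data $(v_0,f)$, define
$$S_{12}(t)=\int\rho_\tau(s-t)\|w_1(t)-w_2(s)\|_1\,\mathrm ds,\qquad \omega_f(\tau)=\sup_{0<h<\tau}\int_0^{T-\tau}\|f(t+h)-f(t)\|_1\,\mathrm dt.$$
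Let $\chi$ be piecewise affine with values $0,1,0$ at $t=0,\tau,T-\tau$, and zero afterwards. By approximation we may test (4.1) with $\chi(t)\rho_\tau(s-t)$. This yields
$$\frac1{T-2\tau}\int_\tau^{T-\tau}S_{12}\le\frac1\tau\int_0^\tau S_{12}+\omega_f(\tau)+\frac C\tau\int_0^T(Y_1+Y_2).$$
The first term on the right is at most $C(I_1(\tau)+I_2(\tau))$.

The same estimate applies to $S_{22}$, and $\|w_1(t)-w_2(t)\|_1\le S_{12}(t)+S_{22}(t)$. On $(T-\tau,T)$ we use Hölder's inequality and the $L^{p'}(Q)$ bounds. Altogether,
$$\|w_1-w_2\|_{L^1(Q)}\le C\Big(I_1(\tau)+I_2(\tau)+\omega_f(\tau)+\tau^{1/p}+\frac1\tau\int_0^T(Y_1+Y_2)\Big).$$

For two $0$-pairs, letting $\tau\to0$ proves uniqueness of the strong solution. For two minimizers, let first $\varepsilon_1,\varepsilon_2\to0$ and then $\tau\to0$. By (4.3) and (4.4), the whole families $w_\varepsilon$ and $v_\varepsilon$ converge in $L^1(Q)$ to a common limit $v$. By (3.7) and (3.8), $v\in\mathcal K$ and $v_\varepsilon'\rightharpoonup v'$.

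### 4.3. Identification of the limit.

From any sequence $\varepsilon\to0$, extract a subsequence along which $v_\varepsilon,w_\varepsilon\to v$ a.e. and $\xi_\varepsilon\rightharpoonup\xi$ in $L^m(0,T;X)$ and in $L^p(Q)$. For $k\in\mathbb Q$ we have $(w_\varepsilon-\alpha(k))(\xi_\varepsilon-k)\ge0$. This inequality passes to the limit on every set where $w_\varepsilon$ converges uniformly. By Egorov's theorem, $(v-\alpha(k))(\xi-k)\ge0$ a.e. for all rational $k$. Hence $v=\alpha(\xi)$.

Multiplying (3.6) by $T-t$, integrating, and using (3.7), we get
$$\int_0^T(T-t)\big(\varphi(\xi_\varepsilon)+\varphi^*(f-v_\varepsilon')\big)+\int_0^T\psi^*(v_\varepsilon)\le T\psi^*(v_0)+\int_0^T(T-t)\langle f,\xi_\varepsilon\rangle+C\varepsilon.\tag{4.5}$$

For the limit, convexity gives $\psi^*(v(t+h))-\psi^*(v(t))\ge\langle v(t+h)-v(t),\xi(t)\rangle$. Multiply by $(T-h-t)/h$ and integrate over $(0,T-h)$. The resulting left-hand side is at most
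$$\int_0^T\psi^*(v)-\frac1h\int_0^h(T-t)\psi^*(v).$$
Since $\psi^*(v)=\sup_{k\in Z}\int_\Omega(vk-j(k))$, the essential lower limit of $\psi^*(v(t))$ at $t=0$ is at least $\psi^*(v_0)$. Letting $h\to0$ gives
$$T\psi^*(v_0)\le\int_0^T\psi^*(v)-\int_0^T(T-t)\langle v',\xi\rangle.$$

Thus the upper limit of the left-hand side of (4.5) is at most
$$\int_0^T(T-t)\langle f-v',\xi\rangle+\int_0^T\psi^*(v).$$
Weak lower semicontinuity and the Fenchel inequality now force
$$\varphi(\xi)+\varphi^*(f-v')=\langle f-v',\xi\rangle\ \text{ a.e.},\qquad \int_Qj^*(v_\varepsilon)\to\int_Qj^*(v).$$
The first relation says that $v$ is a strong solution. The second, together with a.e. convergence and $|r|^{p'}\le C(1+j^*(r))$, gives $v_\varepsilon\to v$ in $L^{p'}(Q)$ by generalized dominated convergence. The original sequence was arbitrary, so Theorem 2.2 is proved. ∎

## 5. Rate of the causal limit.

We now assume (A4) and (A5) as well. We first show that
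$$\|v-\alpha(k)\|_1\le C_R\,\mathcal B(v,k)^{1/q}\quad\text{whenever }\|v\|_{p'}+\|k\|_p\le R.\tag{5.1}$$
Write $v=\alpha(u)$ and argue pointwise, with $y=|v-\alpha(k)|$. The number $K=C(1+2|u|+2|k|)^p$ is a Hölder constant for $\alpha$ between $u$ and $k$. Hence $|\alpha(r)-v|\ge y/2$ on the subinterval of length $(y/2K)^{1/\theta}$ adjacent to $k$. It follows that $b(v,k)\ge(y/2)^qK^{1-q}$, that is, $y\le2K^{1/q'}b(v,k)^{1/q}$. Since $\int_\Omega K\le C_R$, Hölder's inequality gives (5.1).

Choose a constant $C_1$ such that
$$F(t,z):=\varphi(z)-\langle f(t),z\rangle+C_1\ge c|z|_X^m,$$
and set $F(t,z)=\infty$ for $z\in L^1\setminus X$. For an $\varepsilon$-pair let $E(t)=F(t,\xi(t))$. For a.e. $t$,
$$\langle v'(t),\xi(t)-z\rangle\le F(t,z)-E(t)\quad\text{for all }z\in X.\tag{5.2}$$
In subsections 5.1 and 5.2 we write $(v,\xi)$ for $(v_\varepsilon,\xi_\varepsilon)$.

### 5.1. A maximum principle for the energy.

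**LEMMA 5.1.** *$E(t)\le C$ for all $t\in[0,T]$. Consequently, $|\xi|_X+|v'|_{X^*}\le C$ a.e.*

*Proof.* Since $\xi\in C([0,T];L^p)$ and $X$ is reflexive, $E$ is lower semicontinuous. It is also integrable. Put $\lambda_0=\max\{F(0,u_0),F(T,0)\}$.

If $F(r,z)\le\lambda_0+3LT$ for some $r$, then $F(\cdot,z)$ has Lipschitz constant at most $C(\lambda_0+3LT)^{1/m}$. As $m>1$, we can fix $L>0$, independent of $\varepsilon$, so that this constant is at most $L$.

For $\lambda\in[\lambda_0,\lambda_0+2LT]$ consider
$$O_\lambda=\{t\in[0,T]:E(t)>\lambda+Lt\}.$$
This set is relatively open and does not contain $T$. Let $t_0<t_1$ be the endpoints of one of its components. Then $E(t_1)\le\lambda+Lt_1$. There are two cases.

(a) If $t_0\notin O_\lambda$, put $z=\xi(t_0)$ and $\sigma(t)=\dfrac{\mathrm e^{t/\varepsilon}-\mathrm e^{t_0/\varepsilon}}{\mathrm e^{t_1/\varepsilon}-\mathrm e^{t_0/\varepsilon}}$.

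(b) If $t_0=0\in O_\lambda$, put $z=u_0$ and $\sigma(t)=\mathrm e^{(t-t_1)/\varepsilon}$.

In both cases $F(t_0,z)\le\lambda+Lt_0$, and $0\le\sigma(t)\le\mathrm e^{(t-t_1)/\varepsilon}$ on $[t_0,t_1]$. Let $k=(1-\sigma)z+\sigma\xi(t_1)$. Convexity and the choice of $L$ give
$$F(t,k(t))\le\lambda+Lt+2L\sigma(t)(t_1-t).\tag{5.3}$$
The function $\bar u:=k-\varepsilon k'$ is independent of time, and it equals $u_0$ in case (b).

Define $\Theta=\mathrm e^{(t_1-t)/\varepsilon}(\xi-k)$ on $[t_0,t_1]$ and $\Theta=0$ elsewhere. It is admissible in (3.2), and $\varepsilon\Theta'=-\mathrm e^{(t_1-t)/\varepsilon}(u-\bar u)$ on $(t_0,t_1)$. In (3.2) we may replace $v_0$ by $\alpha(\bar u)$. In case (a) this is because $\int_0^T\Theta'\,\mathrm dt=0$, and in case (b) the two are equal. Therefore
$$\int_{t_0}^{t_1}\mathrm e^{(t_1-t)/\varepsilon}\langle v',\xi-k\rangle=\frac1\varepsilon\int_{t_0}^{t_1}\mathrm e^{(t_1-t)/\varepsilon}\int_\Omega(\alpha(u)-\alpha(\bar u))(u-\bar u)\ge0.$$
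Combining this with (5.2), (5.3), and the bound on $\sigma$, we obtain
$$\int_{t_0}^{t_1}(E-\lambda-Lt)\le\int_{t_0}^{t_1}\mathrm e^{(t_1-t)/\varepsilon}(E-\lambda-Lt)\le2L\int_{t_0}^{t_1}(t_1-t)\,\mathrm dt=L(t_1-t_0)^2.$$

Let $G(\lambda)=\int_0^T(E-\lambda-Lt)^+\,\mathrm dt$. Summing over the components gives $G(\lambda)\le L|O_\lambda|^2$. The function $G$ is Lipschitz, and $G'(\lambda)=-|O_\lambda|$ for a.e. $\lambda$. Thus $\sqrt{G(\lambda_0)}\le\sqrt L\,T$, and $(\sqrt G)'\le-1/(2\sqrt L)$ a.e. where $G>0$. It follows that $G(\lambda_0+2LT)=0$. The relatively open set $O_{\lambda_0+2LT}$ is therefore empty, so $E\le\lambda_0+3LT$. The bound on $v'$ follows from (2.1). ∎

### 5.2. A second-order estimate of the Fenchel gap.

**LEMMA 5.2.** *For small $\varepsilon$ we have $\|v(t)\|_{p'}+\|\xi(t)\|_p\le C$ on $[0,T]$, and*
$$Y\le C\varepsilon^{1/q}\ \text{ a.e. in }(0,T_\varepsilon),\qquad \int_0^{T_\varepsilon}Y^q\le C\int_0^{T_\varepsilon}B\le C\varepsilon^2,\tag{5.4}$$
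$$\|v(t)-v(a)\|_1\le C(|t-a|+\varepsilon)^{1/q}\quad\text{for all }a\in[0,T_\varepsilon],\ t\in[0,T].\tag{5.5}$$

*Proof.* We first establish a form of the WED energy identity (compare [4, 20]):
$$\frac{\mathrm d}{\mathrm dt}\big(\psi^*(v)-\varepsilon E\big)=\langle v'+\varepsilon f',\xi\rangle\quad\text{in }\mathcal D'(0,T).\tag{5.6}$$
Write $\partial^hz=(z(\cdot+h)-z)/h$. For $h>0$, convexity gives
$$\partial^h\psi^*(v)\ge\int_\Omega(\xi-\varepsilon\xi')\,\partial^hv,\qquad \partial^h\varphi^*(f-v')\ge\langle\partial^h(f-v'),\xi\rangle.$$
Let $0\le\chi\in C_c^\infty(0,T)$ and let $h$ be small. Applying (3.2) to $\chi\xi$ and to its translate, we get
$$\begin{aligned}
\int\chi\,\partial^h\psi^*(v)&\ge\int(\chi+\varepsilon\chi')\langle\partial^hv,\xi\rangle+\varepsilon\int\chi\langle\partial^hv',\xi\rangle\\
&\ge\int(\chi+\varepsilon\chi')\langle\partial^hv,\xi\rangle+\varepsilon\int\chi\big(\langle\partial^hf,\xi\rangle-\partial^h\varphi^*(f-v')\big).
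\end{aligned}$$
Let $h\to0$ and use $\langle v',\xi\rangle+\varphi^*(f-v')=C_1-E$. This proves "$\ge$" in (5.6). For $h<0$ all the inequalities are reversed, which proves "$\le$".

By (3.6) and (5.6), the function $\Lambda:=\varepsilon E-B=M-(\psi^*(v)-\varepsilon E)$ has an absolutely continuous representative, with
$$\varepsilon\Lambda'=-D-\varepsilon^2\langle f',\xi\rangle.\tag{5.7}$$
Lemma 5.1 gives $\Lambda\le C\varepsilon$ and $|\langle f',\xi\rangle|\le C$. By (3.7), $\Lambda$ is bounded in $W^{1,1}(0,T)$, so $|\Lambda|\le C$. Hence $B=\varepsilon E-\Lambda\le C$ and $\psi^*(v)=M+B\le C$. Together with (3.1), this bounds $\|v(t)\|_{p'}$ and $\|\xi(t)\|_p$.

Since $-D\le-B\le\Lambda$, identity (5.7) gives $\varepsilon\Lambda'\le\Lambda+C\varepsilon^2$. Integrating backwards from $T$, we find
$$\Lambda(t)\ge-C\varepsilon^2-C\mathrm e^{(t-T)/\varepsilon}.$$
Thus $|\Lambda|\le C\varepsilon$ on $[0,T_\varepsilon]$, and $B\le C\varepsilon$ a.e. there. Using (5.7) once more,
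$$\int_0^{T_\varepsilon}B\le\int_0^{T_\varepsilon}D\le\varepsilon\big(\Lambda(0)-\Lambda(T_\varepsilon)\big)+C\varepsilon^2\le C\varepsilon^2.$$
Now (5.4) follows from (5.1).

Finally, for a.e. $a\in(0,T_\varepsilon)$ and a.e. $t\in(0,T)$, identity (5.6) and Lemma 5.1 give
$$\mathcal B(v(t),\xi(a))=B(a)+\psi^*(v(t))-\psi^*(v(a))-\langle v(t)-v(a),\xi(a)\rangle\le C(|t-a|+\varepsilon).$$
With (5.1) and (5.4), this proves (5.5) for a.e. $a$ and $t$. Weak continuity of $v$ extends it to all $a$ and $t$. ∎

### 5.3. Time regularity of the limit.

Extend $f$ by $f(T)$ to $[0,3T]$. From now on, $v$ denotes the strong solution on $(0,3T)$. By uniqueness it extends the solution on $(0,T)$. Put
$$\nu(t,h)=\|v(t+h)-v(t)\|_1.$$

**LEMMA 5.3.** *For $t\in[0,T]$ and $h\in(0,T]$ the following hold.*

(i) *$\nu(t,h)\le Ch^{1/q}$, and $\nu(t,h)\le C(h^2/t)^{1/q}$ if $t>0$.*

(ii) *If $q=2$, there is $\ell\in L^2(0,T)$, independent of $h$, with $\nu(t,h)\le h\,\ell(t)$.*

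(iii) *If $\partial\varphi(u_0)\cap L^1\ne\emptyset$, then $\nu(t,h)\le Ch$.*

*Proof.* Apply Theorem 2.2 and Lemmas 5.1 and 5.2 on $(0,3T)$. The minimizers converge weakly in $L^{p'}$ at each time. Hence (5.5) shows that $v\in C^{0,1/q}([0,3T];L^1)$, which is the first bound in (i). The $0$-pair $(v,\xi)$ constructed in subsection 4.3 inherits the bounds on $|\xi|_X$, $\|\xi\|_p$, and $\|v\|_{p'}$. In particular, its energy satisfies $0\le E\le C$ a.e.

Lemma 3.3 with $k=0$ and $\delta=\infty$ gives $(\psi^*(v))'\le\langle v',\xi\rangle$. Using (5.2), we obtain for a.e. $t\in(0,2T)$
$$\mathcal B(v(t+h),\xi(t))\le\int_t^{t+h}\langle v'(r),\xi(r)-\xi(t)\rangle\,\mathrm dr\le\int_t^{t+h}(E(t)-E(r))\,\mathrm dr+Ch^2.$$
Note that $\int_0^{2T}(E(t)-E(t+s))\,\mathrm dt\le Cs$ for $0<s\le T$. Integrating in $t$ and using (5.1), we therefore get
$$\int_0^{2T}\nu(t,h)^q\,\mathrm dt\le Ch^2.\tag{5.8}$$

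Lemma 4.1, with both pairs equal to $(v,\xi)$, gives $(\partial_t+\partial_s)\|v(t)-v(s)\|_1\le C|t-s|$. By continuity,
$$\nu(t,h)\le\nu(r,h)+Ch\quad\text{for }0\le r\le t.\tag{5.9}$$
Averaging over $r\in(0,t)$ and using (5.8) gives $\nu(t,h)\le C(h^2/t)^{1/q}+Ch$. Since $q\ge2$, this completes (i).

Let $q=2$. By (5.8), along some sequence $h\to0$ the functions $\nu(\cdot,h)/h$ converge weakly in $L^2(0,2T)$ to a limit $\ell_0$. For $0\le t_0<t_1\le2T$,
$$\frac1h\int_{t_0}^{t_1}(v(t+h)-v(t))\,\mathrm dt\to v(t_1)-v(t_0)\quad\text{in }L^1.$$
Hence $\|v(t_1)-v(t_0)\|_1\le\int_{t_0}^{t_1}\ell_0$. Then (ii) holds with $\ell(t)=\sup_{0<h\le T}h^{-1}\int_t^{t+h}\ell_0$, which is in $L^2(0,T)$ by the Hardy–Littlewood maximal inequality.

Finally, let $h_0\in\partial\varphi(u_0)\cap L^1$. The constant couple $(v_0,u_0)$ is a $0$-pair with forcing $h_0$. Lemma 4.1 gives $\frac{\mathrm d}{\mathrm dt}\|v(t)-v_0\|_1\le\|f(t)-h_0\|_1\le C$. So $\nu(0,h)\le Ch$, and (iii) follows from (5.9). ∎

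### 5.4. Proof of Theorem 2.3.

We use a doubling kernel whose width depends on time. Let $\tau:[\varepsilon,T]\to(0,T]$ be smooth with $0\le\tau'\le1$, and put
$$\rho(t,s)=\frac1{\tau(t)}\rho_0\Big(\frac{s-t}{\tau(t)}\Big),\qquad \omega(t)=\sup_{0<h\le\tau(t)}\nu(t,h).$$
Direct differentiation gives
$$\int(\partial_t+\partial_s)\rho\,\mathrm ds=0,\qquad\int|(\partial_t+\partial_s)\rho|\,\mathrm ds\le C\frac{\tau'}\tau,\qquad\int|\partial_t\rho|\,\mathrm ds\le\frac C\tau.$$

Apply Lemma 4.1 to $(v_\varepsilon,\xi_\varepsilon)$ on $(0,T)$ and $(v,\xi)$ on $(0,3T)$. Here $d(t,s)=\|w_\varepsilon(t)-v(s)\|_1$ and $R_2=0$. On the support of $\rho$ we have $|d(t,s)-d(t,t)|\le\omega(t)$. Let
$$S(t)=\int\rho(t,s)\,(d+R_1)(t,s)\,\mathrm ds.$$
Then
$$\big|S(t)-\|v_\varepsilon(t)-v(t)\|_1\big|\le2Y_\varepsilon(t)+\omega(t).$$
Testing (4.1) with $\chi(t)\rho(t,s)$, we obtain, in $\mathcal D'(\varepsilon,T_\varepsilon)$,
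$$S'\le\int\big(d\,(\partial_t+\partial_s)\rho+R_1\,\partial_t\rho\big)\mathrm ds+C\tau\le C\Big(\frac{\tau'}\tau\,\omega+\frac{Y_\varepsilon}\tau+\tau\Big).$$

For $t\le2\varepsilon$, estimate (5.5) and Lemma 5.3(i) give $\|v_\varepsilon(t)-v(t)\|_1\le C\varepsilon^{1/q}$. Integrate the inequality for $S'$ starting from almost any point of $(\varepsilon,2\varepsilon)$, and use (5.4). This gives
$$\|v_\varepsilon(t)-v(t)\|_1\le C\varepsilon^{1/q}+2\sup_{[\varepsilon,T]}\omega+C\int_\varepsilon^{T_\varepsilon}\Big(\frac{\tau'}\tau\,\omega+\frac{Y_\varepsilon}\tau+\tau\Big)\tag{5.10}$$
for a.e. $t\le T_\varepsilon$. By weak continuity it holds for every $t\le T_\varepsilon$. For $t\in[T_\varepsilon,T]$, estimate (5.5) and Lemma 5.3(i) show that the error exceeds its value at $T_\varepsilon$ by at most $C(\varepsilon|\log\varepsilon|)^{1/q}$.

It remains to choose $\tau$. Recall from (5.4) that $\|Y_\varepsilon\|_{L^q(0,T_\varepsilon)}\le C\varepsilon^{2/q}$.

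*The case $\theta=1$, that is, $q=2$.* Take $\tau(t)=\sqrt{\varepsilon t}$. Lemma 5.3 gives both $\omega\le C\sqrt\varepsilon$ and $\omega\le\tau\ell$. By the Cauchy–Schwarz inequality, the integral in (5.10) is at most
$$\Big(\sqrt\varepsilon\,\|\ell\|_{L^2(0,T)}+\varepsilon^{-1/2}\|Y_\varepsilon\|_{L^2(0,T_\varepsilon)}\Big)\Big(\int_\varepsilon^T\frac{\mathrm dt}t\Big)^{1/2}+C\sqrt\varepsilon\le C(\varepsilon|\log\varepsilon|)^{1/2}.$$

*The case $\theta<1$, that is, $q>2$.* Put $\gamma=4/(q(q+2))$, so that $\gamma<1/q$. Take $\tau(t)=\varepsilon^{2/(q+2)}t^{q/(q+2)}$. Then
$$\frac{\tau'}\tau\le\frac1t,\qquad\omega(t)\le C\varepsilon^\gamma\,t^{(q-2)/(q(q+2))},\qquad\tau\le C\varepsilon^\gamma.$$
Moreover $qq'/(q+2)<1$, so
$$\int_\varepsilon^{T_\varepsilon}\frac{Y_\varepsilon}\tau\le C\varepsilon^{2/q}\,\|1/\tau\|_{L^{q'}(\varepsilon,T)}\le C\varepsilon^{2/q-2/(q+2)}=C\varepsilon^\gamma.$$
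Every term of (5.10), as well as the contribution of $[T_\varepsilon,T]$, is thus $O(\varepsilon^\gamma)$.

*The case $\partial\varphi(u_0)\cap L^1\neq\emptyset$.* Take $\tau\equiv\varepsilon^{1/q}$. Then $\tau'=0$, $\omega\le C\varepsilon^{1/q}$ by Lemma 5.3(iii), and $\int_\varepsilon^{T_\varepsilon}Y_\varepsilon/\tau\le C\varepsilon^{1/q}$. So the right-hand side of (5.10) is $O(\varepsilon^{1/q})$.

This proves Theorem 2.3. ∎

## 6. Improvement of the abstract framework in [4].

*Proof of Theorem* 2.4. Regard (2.4) as a functional of $v'\in L^{m'}(0,T;X^*)$. It is proper, convex, and lower semicontinuous. It is coercive because $\Psi^*\ge-\Psi(0)$. Hence it has a minimizer $v=v_\varepsilon$.

The term containing $\varphi^*$ is continuous. By the sum rule, there is $\xi=\xi_\varepsilon\in L^m(0,T;X)$ with $\xi\in\partial\varphi^*(f-v')$ a.e. and
$$\varepsilon\int_0^T\mathrm e^{-t/\varepsilon}\langle\tilde v'-v',\xi\rangle\le\int_0^T\mathrm e^{-t/\varepsilon}\big(\Psi^*(\tilde v)-\Psi^*(v)-\langle\tilde v-v,g\rangle\big)$$
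for every admissible $\tilde v$. Take $\tilde v=v+\mathrm e^{(t-T)/\varepsilon}\chi(z-v)$, where $z\in W^{1,m'}(0,T;X^*)$, $\chi$ is Lipschitz, $0\le\chi\le1$, and $\chi(0)(z(0)-v_0)=0$. Convexity of $\Psi^*$ gives
$$\varepsilon\int_0^T\langle(\chi(z-v))',\xi\rangle+\int_0^T\chi\langle z-v,\xi+g\rangle\le\int_0^T\chi\big(\Psi^*(z)-\Psi^*(v)\big).\tag{6.1}$$

*Estimates.* Let $z=z_\varepsilon$ solve $\varepsilon z'+z=v$ with $z(0)=v_0$. Let $y$ solve $\varepsilon y'+y=\Psi^*(v)$ with $y(0)=\Psi^*(v_0)$. By Jensen's inequality $\Psi^*(z)\le y$, so
$$\int_0^T\big(\Psi^*(z)-\Psi^*(v)\big)\le-\varepsilon\int_0^Ty'\le\varepsilon\big(\Psi^*(v_0)-\Psi^*(z(T))\big).$$
Use this $z$ and $\chi=1$ in (6.1). The terms $\langle z',\xi\rangle$ cancel, and we are left with
$$-\int_0^T\langle v',\xi\rangle+\Psi^*(z(T))\le\Psi^*(v_0)+\int_0^T\langle z',g\rangle.\tag{6.2}$$
Since $\varepsilon z'(t)=\int_0^t\mathrm e^{(s-t)/\varepsilon}v'(s)\,\mathrm ds$, we have
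$$\|z'\|_{L^{m'}(0,T;X^*)}\le\|v'\|_{L^{m'}(0,T;X^*)},\qquad\sup_t|z-v|_{X^*}\le\varepsilon^{1/m}\|v'\|_{L^{m'}(0,T;X^*)}.$$
Thus (6.2) and (2.1) bound $\xi$ in $L^m(0,T;X)$ and $v'$ in $L^{m'}(0,T;X^*)$. Then (6.1) with $z\equiv v_0$ and $\chi=1$ gives $\int_0^T\Psi^*(v)\le C$.

*Compactness.* The functions $v_\varepsilon$ are uniformly bounded and equicontinuous in $X^*$. Every subinterval of length $\delta$ contains a time at which $\Psi^*(v_\varepsilon)\le C/\delta$. By the compactness assumption, $\{v_\varepsilon(t)\}_\varepsilon$ is totally bounded for each $t$. Ascoli's theorem yields a subsequence along which $v_\varepsilon$ and $z_\varepsilon$ converge to a common limit $v$, strongly in $C([0,T];X^*)$ and weakly in $W^{1,m'}(0,T;X^*)$. We may also assume that $\xi_\varepsilon\rightharpoonup\xi$ in $L^m(0,T;X)$.

*The limit equation.* In (6.1) take a constant $z$ with $\Psi^*(z)<\infty$ and $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$. Fatou's lemma gives
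$$\int_0^T\chi\langle z-v,\xi+g\rangle\le\int_0^T\chi\big(\Psi^*(z)-\Psi^*(v)\big).$$
Hence $\xi+g\in\partial\Psi^*(v)$ at all common Lebesgue points of $\xi+g$ and $\Psi^*(v)$.

Extend $v$ by $v(T)$ beyond $T$, and integrate
$$\Psi^*(v(t+h))-\Psi^*(v(t))\ge\langle v(t+h)-v(t),\xi(t)+g(t)\rangle$$
over $(0,T)$. Divide by $h$, let $h\to0$, and use lower semicontinuity at $t=0$. This gives $\Psi^*(v(T))-\Psi^*(v_0)\ge\int_0^T\langle v',\xi+g\rangle$. Combining it with (6.2), we find
$$\limsup_{\varepsilon\to0}\int_0^T\big(\varphi(\xi_\varepsilon)+\varphi^*(f-v_\varepsilon')\big)=\limsup_{\varepsilon\to0}\int_0^T\langle f-v_\varepsilon',\xi_\varepsilon\rangle\le\int_0^T\langle f-v',\xi\rangle.$$
By weak lower semicontinuity and the Fenchel inequality, $\xi\in\partial\varphi^*(f-v')$ a.e. ∎

*Remark* 6.1. Let $X$ be densely and compactly embedded in a reflexive space $V$, and let $\psi:V\to[0,\infty)$ be convex and bounded on bounded sets. Put $\Psi=\psi|_X$. By density, $\Psi^*$ is the conjugate of $\psi$ on $V^*$, extended by $\infty$ to $X^*$. Its sublevels are bounded in $V^*$, hence relatively compact in $X^*$. So Theorem 2.4 applies, and no coercivity of $\psi$ is needed.

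If $\psi\in\Phi_p(V)$, the bound on $\int_0^T\Psi^*(v_\varepsilon)$ also gives weak convergence in $L^{p'}(0,T;V^*)$. We thus recover [4, Theorem 2.4], without its assumptions that $\varphi^*$ be differentiable and that $f\in L^{p'}(0,T;V^*)$, and without its convexity conditions on the norms.

## 7. Applications to nonlinear diffusion.

Let $\Omega\subset\mathbb R^N$ be any bounded open set. Take
$$X=W_0^{1,m}(\Omega),\qquad\varphi(z)=\int_\Omega\widehat\beta(x,\nabla z)\,\mathrm dx,$$
where $\widehat\beta$ is measurable in $x$ and $\widehat\beta(x,\cdot)\in\Phi_m(\mathbb R^N)$ with constants independent of $x$. Then (A0) holds, and (A1) holds with equality. Indeed, passing from $(z_1,z_2)$ to $(z_1-\zeta,z_2+\zeta)$ exchanges the two gradients on $\{|z_1-z_2|<\delta\}$ and leaves them unchanged elsewhere.

The function $\alpha(r)=|r|^{p-2}r$ satisfies (A2), and it satisfies (A4) with $q=\max\{2,p'\}$. Theorems 2.2 and 2.3 therefore give the following.

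**COROLLARY 7.1** (power-law diffusion). *Let $1<p,m<\infty$, and consider*
$$\partial_t(|u|^{p-2}u)-\Delta_mu=f\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T),$$
*with data as in* (A3). *The WED minimizers converge to $v=|u|^{p-2}u$ strongly in $L^{p'}(Q)$. If* (A5) *also holds, then for small $\varepsilon$*
$$\sup_{t\in[0,T]}\|v_\varepsilon(t)-v(t)\|_1\le\begin{cases}C(\varepsilon|\log\varepsilon|)^{1/2}&\text{if }p\ge2,\\[2pt] C\varepsilon^{4/(p'(p'+2))}&\text{if }p<2,\\[2pt] C(\varepsilon|\log\varepsilon|)^{1/p'}&\text{if }p<2\text{ and }\Delta_mu_0\in L^1.\end{cases}$$

In contrast with [4, Corollary 6.1], the exponent $p$ may equal or exceed the Sobolev exponent $m^*$. Two further examples lie outside the framework of [4].

- *Nonlocal diffusion of order zero.* Let $X=L^m(\Omega)$, extend functions by zero outside $\Omega$, and put
$$\varphi(z)=\iint_{\mathbb R^N\times\mathbb R^N}J(x-y)|z(x)-z(y)|^m\,\mathrm dx\,\mathrm dy,$$
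with $J$ continuous, positive, and integrable. Then $\varphi\in\Phi_m(X)$. Condition (A1) follows from convexity, because each increment of $P_\delta(z_1-z_2)$ is the corresponding increment of $z_1-z_2$ times a number in $[0,1]$. Theorems 2.2 and 2.3 apply under their assumptions on $\alpha$ and the data, although $X$ is not compactly embedded in any Lebesgue space.

- *Hele-Shaw problem.* Let $\alpha$ be the Heaviside graph, and let $X=W_0^{1,m}(\Omega)$ with the gradient functional $\varphi$ above. Remark 6.1 applies with $V=L^m$ and $\psi(z)=\int_\Omega z^+$. Here $\Psi^*$ is the indicator function of $\{0\le v\le1\}$. Let $0\le v_0\le1$ and $f\in L^{m'}(0,T;X^*)$. By Theorem 2.4, the minimizers of $\int_0^T\mathrm e^{-t/\varepsilon}\varphi^*(f-v')\,\mathrm dt$ under the constraints $0\le v\le1$ and $v(0)=v_0$ converge along subsequences to solutions of the Hele-Shaw problem.

We finally show that the first rate in Theorem 2.3 is optimal up to the logarithm.

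**PROPOSITION 7.2** (optimality). *Let $\Omega=(0,\pi)$, $X=H_0^1(\Omega)$, $\varphi(z)=\frac12\int_\Omega|z_x|^2$, $\alpha=\mathrm{id}$, and $f=0$. For every positive function $r(\varepsilon)=o(\sqrt\varepsilon)$ there is $u_0\in H^1_0(\Omega)$ such that*
$$\limsup_{\varepsilon\to0}\ \frac1{r(\varepsilon)}\sup_{t\in[0,T]}\|v_\varepsilon(t)-v(t)\|_1=\infty.$$

*Proof.* The minimum problem decouples in the sine basis. The $n$th coefficient of $v_\varepsilon$ solves $-\varepsilon a''+a'+n^2a=0$ with $a'(T)=0$, and $|a(t)|\le|a(0)|$ by the maximum principle. Hence $A_\varepsilon u_0:=v_\varepsilon(\varepsilon)-v(\varepsilon)$ defines a bounded linear operator from $H_0^1$ to $L^1$.

Take $\varepsilon=n^{-2}$ and $u_0=n^{-1}\sin nx$. These data are bounded in $H_0^1$. We have $v(t)=\mathrm e^{-n^2t}u_0$ and $v_\varepsilon(t)=a_n(n^2t)u_0$, where
$$-a_n''+a_n'+a_n=0,\qquad a_n(0)=1,\qquad a_n'(n^2T)=0.$$
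Solving this equation gives $a_n(1)\to\mathrm e^{(1-\sqrt5)/2}\ne\mathrm e^{-1}$. Thus $\|A_\varepsilon\|\ge c/n=c\sqrt\varepsilon$ along $\varepsilon=n^{-2}$ for large $n$. The uniform boundedness principle, applied to $A_\varepsilon/r(\varepsilon)$, gives the claim. ∎
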